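# Optimal Index Policies for Multi-Class Queues with Bayesian Learning of Rewards

Claude

*Autonomous unpublished manuscript*

We study a preemptive single-server queue with Poisson arrivals and exponential service times at known rates. The manager learns each class's reward distribution by Bayesian updating and maximizes expected discounted reward. Priors are independent across classes, and rewards are nonnegative with finite means. Li, Peng and Wu (2025) derived the Whittle index for this model and proved it optimal for one known class and one learning class. We construct a new index that is exactly optimal for one learning class and any number of known classes. It is computed from single-class stopping problems that account for interruptions by higher-priority work. The index remains optimal for any number of learning classes whose ranges of reward rates do not overlap. No weaker condition on the ranges suffices, because any two overlapping ranges admit an instance in which no index policy is optimal. Finally, with no condition on the ranges, we prove that the Whittle index policy earns at least $1/(4e)$ of the optimal reward, for every number of classes, load and discount rate.

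*Key words*: Queueing Scheduling, Bayesian Learning, Index Policies, Restless Bandits, Whittle Index

## 1. Introduction

A clinic or a sales desk often finds out what a group of customers is worth only by serving some of them. Each scheduling decision then earns a reward and also buys information. How much the information is worth depends on the queues, since it can be used only on customers who are present and only when the server is free for them.

Li, Peng and Wu (2025) model this problem as a restless bandit with one arm per customer class. They show that the Whittle index is a Gittins index whose stopping time cannot exceed the busy period of the class. Their Theorem 2 proves that the Whittle index policy is optimal for two classes, one with known rewards and one with unknown rewards. They argue that optimality can fail once a second known class is added, and their evidence for larger systems is numerical. This leaves two questions open: what is optimal in larger systems, and how much can the Whittle index policy lose?

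This paper makes three contributions.

First, we solve the problem with one learning class and any number of known classes (Theorem 1). We give the value function and identify all optimal actions. They are the maximizers of a new index, which we call the *interruption-adjusted index*. Higher-priority work postpones the use of information, but it also gives the learning class time to accumulate customers. The new index accounts for both effects, and it can lie above or below the Whittle index.

Second, we determine how far this solution extends in terms of the ranges of the reward rates. The index is optimal for any number of learning classes whose ranges have disjoint interiors (Theorem 2). If two ranges overlap, there is an instance in which no index policy is optimal (Theorem 3).

Third, we prove that the Whittle index policy earns at least $1/(4e)$ of the optimal reward in every instance of the model, overlapping or not (Theorem 4). We do not claim that this constant is sharp.

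## 2. Literature Review

Three lines of work are relevant: priority rules for queues, bandit models of scheduling, and performance guarantees for learning.

With known rewards and exponential services, the $c\mu$ rule is optimal (Cox and Smith 1961, Buyukkoc et al. 1985). Harrison (1975) and Klimov (1975) compute priority indices one level at a time, absorbing the higher classes into busy periods. We borrow this device. Our splitting of rewards into bands follows the decomposition by priority level behind the conservation-law approach (Bertsimas and Niño-Mora 1996).

The Gittins (1979) index theorem extends to bandits that receive new arms (Whittle 1981, Lai and Ying 1988). Whittle's verification of an explicit value function is the model for our proof of Theorem 1. That theory covers learning classes that receive no arrivals. It does not cover ours, because an arrival changes the state of a learning class while it waits. For such restless problems, the index of Whittle (1988) is in general a heuristic; see Ansell et al. (2003) and the review by Niño-Mora (2026). Gurushankar et al. (2026) find the best nondecreasing index policy for a two-class queue in which one class has age-dependent holding costs. Gocmen et al. (2025) study costs that evolve separately for each job. In neither model does serving one customer reveal information about the others. To our knowledge, Theorem 2 of Li et al. (2025) is the strongest earlier optimality result for the present model, and no multiplicative guarantee was known. Our Theorem 3 is in the spirit of the impossibility result of Banks and Sundaram (1994) for switching costs.

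Learning in scheduling is often evaluated by regret (Krishnasamy et al. 2018, Lee and Vojnovic 2021). Closer to Theorem 4 are the constant-factor algorithms of Farias and Madan (2011) and Guha and Munagala (2013) for finite-horizon Bayesian bandits. We use their idea that, with martingale rewards, an initial portion of an arm's plays carries a proportional share of its value. Their policies are built from linear programs, and their arms do not depend on arriving customers.

## 3. The Model

Section 3.1 states the model of Li et al. (2025) in continuous time. Section 3.2 defines index policies and recalls the Whittle index.

### 3.1 The Scheduling Problem

Class $k\in\{1,\dots,K\}$ has Poisson arrivals at rate $\lambda_k\ge0$ and exponential service times at rate $\mu_k>0$. Service is preemptive, and the server works whenever a customer is present. No stability condition is imposed.

Given an unknown parameter $\theta_k$, the rewards of class $k$ are independent copies of $R_k\ge0$. Classes are independent, and arrivals and service times are independent of parameters and rewards. The belief $\chi_k\in\Sigma_k$ about $\theta_k$ becomes $g_k(\chi_k,r)$ when a completion yields reward $r$. The *reward rate* is
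$$c_k(\chi_k)=\mu_k\,\mathbb E[R_k\mid\chi_k]<\infty .$$
By Bayes' rule it is a martingale under updating. A class is *known* if $c_k$ is constant, and *learning* otherwise.

The state is $s=(\boldsymbol q,\boldsymbol\chi)$, where $q_k$ is the number of class $k$ customers present. Let $a(t)$ be the class in service, with $a(t)=\varnothing$ and $c_\varnothing=0$ in an empty system. For a discount rate $\gamma>0$,
$$V^\pi(s)=\mathbb E^\pi_s\int_0^\infty e^{-\gamma t}c_{a(t)}\,dt,\qquad V(s)=\sup_\pi V^\pi(s).$$

Let $T_k\varphi(s)=\varphi(\boldsymbol q+\boldsymbol e_k,\boldsymbol\chi)$. For $q_k\ge1$, let $S_k\varphi(s)$ be the expected value of $\varphi$ after a class $k$ completion and the resulting update. The *slacks* of a function $\varphi$ are
$$\Delta_\varnothing\varphi=\gamma\varphi-\sum_i\lambda_i(T_i-I)\varphi,\qquad \Delta_k\varphi=\Delta_\varnothing\varphi-c_k-\mu_k(S_k-I)\varphi. \tag{1}$$
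All functions below are bounded by a multiple of $1+\sum_kc_k(\chi_k)$, whose expectation is constant over time. Dynkin's formula therefore gives
$$\varphi(s)-V^\pi(s)=\mathbb E_s^\pi\int_0^\infty e^{-\gamma t}\Delta_{a(t)}\varphi(s(t))\,dt. \tag{2}$$
Thus $\varphi=V$ if the smallest slack over feasible actions is zero in every state. The *optimal actions* are those with $\Delta_aV=0$.

### 3.2 Index Policies and the Whittle Index

An *index policy* assigns a number to each state $(q_k,\chi_k)$ of each class and serves a nonempty class with the largest number. The index functions may depend on all the primitives of the system. As in Li et al. (2025), ties are broken uniformly at random. Our positive results hold for every tie-breaking rule.

Suppose class $k$ is served continuously until the time $B$ at which it empties. For $q\ge1$, its Whittle index is
$$v_k(q,\chi)=\sup_{0<\tau\le B}\frac{\mathbb E\int_0^\tau e^{-\gamma t}c_k(\chi(t))\,dt}{\mathbb E\int_0^\tau e^{-\gamma t}\,dt}. \tag{3}$$
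Here and below, a finite positive stopping time must be a transition epoch. Formula (3) is equation (13) of Li et al. (2025), multiplied by a constant common to all classes. We write $V^{\rm Wh}$ for the value of the corresponding index policy.

## 4. The Optimal Index Policy

Section 4.1 constructs the index, and Section 4.2 proves it optimal for one learning class. Section 4.3 treats several learning classes, and Section 4.4 gives the general guarantee. Proofs are in the appendix.

### 4.1 The Interruption-Adjusted Index

Label the learning class $0$, and write $x=(q,\chi)$, $T=T_0$ and $S=S_0$ for its state and operators. Label the known classes $1,\dots,J$ so that $c_1\ge\dots\ge c_J$, and put $c_{J+1}=0$. Their queue lengths are $\boldsymbol n=(n_1,\dots,n_J)$.

We use power series $A=\sum_{m\ge0}a_mT^m$ with absolutely summable coefficients. These operators commute with one another, and with $S$ on $\{q\ge1\}$. We call $A$ *nonnegative* if every $a_m\ge0$, and we call $|A|=\sum_ma_m$ its *mass*.

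For $1\le i<j\le J+1$, consider a busy period of classes $1,\dots,j-1$ started by one class $i$ customer. Let $L$ be its length and $N$ the number of class $0$ arrivals during it. Define
$$G_{ij}=\mathbb E\big[e^{-\gamma L}T^N;\,L<\infty\big],\qquad A_j=\lambda_0T+\sum_{1\le i<j}\lambda_iG_{ij},$$
$$\Lambda_j=\gamma+\lambda_0+\sum_{1\le i<j}\lambda_i,\qquad H_j=\Lambda_jI-A_j,\qquad \gamma_j=|H_j|\ge\gamma .$$
The Neumann series shows that $H_j^{-1}$ is nonnegative, with mass $1/\gamma_j$. Conditioning on the first event of the busy period gives the classical equation
$$(\mu_iI+H_j)G_{ij}=\mu_iI. \tag{4}$$
Finally, let $\Gamma_j(\boldsymbol n)=\prod_{1\le i<j}G_{ij}^{\,n_i}$, so that $\Gamma_1=I$.

**Lemma 1.** *For $1\le j\le J$:*

*(i) $H_{j+1}H_j^{-1}-I$ is nonnegative.*

*(ii) $(\Gamma_j(\boldsymbol n)-\Gamma_{j+1}(\boldsymbol n))H_j^{-1}$ is nonnegative, and its constant coefficient is positive if $n_j\ge1$.*

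The *stage-$j$ process* describes class $0$ on a clock that stops during interruptions by classes $1,\dots,j-1$. Completions occur at rate $\mu_0$. Batches of $m$ customers arrive at a rate equal to the coefficient of $T^m$ in $A_j$. The discount rate is $\gamma_j$, and $B$ is the first time the queue is empty.

Start from $f_1(q,\chi)=c_0(\chi)$. For $j=1,\dots,J+1$, use the stage-$j$ process to define, on $\{q\ge1\}$,
$$F_j(x)=\sup_{0\le\tau\le B}\mathbb E_x\int_0^\tau\gamma_je^{-\gamma_jt}\big(f_j(x(t))-c_j\big)\,dt, \tag{5}$$
$$Y_j=\gamma_j(f_j-c_j)+(A_j+\mu_0S)F_j,\qquad U_j=\max\{-Y_j,0\}, \tag{6}$$
$$f_{j+1}=c_j-\gamma_{j+1}^{-1}H_{j+1}H_j^{-1}U_j\qquad(j\le J), \tag{7}$$
with $F_j(0,\chi)=0$. The Bellman equation of (5) is
$$(\Lambda_j+\mu_0)F_j=\max\{Y_j,0\}=Y_j+U_j. \tag{8}$$
The function $U_j$ measures how far class $0$ falls short of deserving priority over class $j$. Equation (7) turns this shortfall into the effective reward rate for the next comparison.

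**Definition 1 (Interruption-Adjusted Index).** *For $q\ge1$, let*
$$\rho_j(x)=\sup_{0<\tau\le B}\frac{\mathbb E_x\int_0^\tau e^{-\gamma_jt}f_j(x(t))\,dt}{\mathbb E_x\int_0^\tau e^{-\gamma_jt}\,dt}$$
*for the stage-$j$ process. The index of class $0$ is $\nu(x)=\rho_{j^*}(x)$, where $j^*$ is the first $j$ with $\rho_j(x)\ge c_j$. The index of known class $i$ is $c_i$.*

The first ratio $\rho_1$ is the Whittle index $v_0$, so $\nu=v_0$ whenever $v_0\ge c_1$.

**Lemma 2.** *The stage $j^*$ exists, and the following hold.*

*(i) $f_j$ and $F_j$ are nondecreasing in $q$, and $U_j$ is nonincreasing in $q$. Moreover, $U_{J+1}=0$, and $0\le F_j\le c_{j-1}-c_j$ for $j\ge2$.*

*(ii) For $1\le i\le J+1$, we have $\nu\ge c_i$ if and only if $U_i=0$, and $\nu>c_i$ if and only if $F_1+\dots+F_i>0$.*

*(iii) $\nu$ is nondecreasing in $q$, and $c_0(\chi)\le\nu(q,\chi)\le\sup_{\chi'}c_0(\chi')$.*

### 4.2 Optimality with One Learning Class

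**Theorem 1.** *Consider one learning class and any number $J$ of known classes. In every nonempty state, the optimal actions are exactly the nonempty classes with the largest interruption-adjusted index. The value function is*
$$V(\boldsymbol n,\cdot)=H_1^{-1}(c_1+F_1)-\sum_{j=2}^{J+1}\Gamma_j(\boldsymbol n)H_j^{-1}\big(c_{j-1}-c_j-F_j\big). \tag{9}$$

For $J=1$, the comparison of $\nu$ with $c_1$ agrees with that of $v_0$ with $c_1$. We thus recover Theorem 2 of Li et al. (2025). For general $J$, the optimal policy requires $J$ stopping problems on the state space of class $0$ alone. Lemma 2(iii) gives it a threshold form.

**Corollary 1.** *There are thresholds $q^{(1)}(\chi)\ge\dots\ge q^{(J)}(\chi)$ in $\{1,2,\dots,\infty\}$ with the following property. When $i$ is the first nonempty known class, serving class $0$ is optimal if and only if $q\ge q^{(i)}(\chi)$.*

### 4.3 Several Learning Classes

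A *range* for learning class $k$ is a closed interval in $[0,\infty)$, possibly unbounded, that contains $c_k(\chi)$ for all $\chi\in\Sigma_k$. Suppose there are $M\ge1$ learning classes and their ranges have disjoint interiors. Choose $0=\ell_0<\ell_1<\dots<\ell_M=\infty$ so that each band $[\ell_{p-1},\ell_p]$ contains one range, and set
$$\psi_p(c)=\min\{\max\{c,\ell_{p-1}\},\ell_p\}-\ell_{p-1}.$$

*System $p$* has the original dynamics and the reward rates $\psi_p(c_k)$. Only the learning class of band $p$ has a nonconstant rate in this system. Let $\nu^{(p)}$ be its index there, as in Definition 1. In the original system, give this class the index $\ell_{p-1}+\nu^{(p)}$, and give each known class its reward rate as its index.

**Theorem 2.** *Suppose the ranges of the learning classes have pairwise disjoint interiors. The number of known classes and their reward rates are arbitrary. Then, in every nonempty state, the optimal actions are exactly the nonempty classes with the largest index.*

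The next result shows what overlap can do. It uses the Bernoulli–Bernoulli model of Li et al. (2025) with noiseless observations.

**Theorem 3.** *Let $K=2$, $\lambda_1,\lambda_2>0$, $\mu_1\ne\mu_2$, $\gamma>0$ and $0\le l<h$. Suppose that the rewards of class $k$ either all equal $h/\mu_k$ or all equal $l/\mu_k$, and let $\chi_k\in[0,1]$ be the probability of the former. Then no index policy is optimal from every initial state.*

If two ranges overlap, we can place $[l,h]$ in their intersection and give all other classes no arrivals and empty queues. This yields the following characterization.

**Corollary 2.** *Fix nondegenerate closed intervals in $[0,\infty)$, one for each learning class. Every system with these ranges has an optimal index policy if and only if their interiors are pairwise disjoint.*

### 4.4 A Guarantee for the Whittle Index Policy in the General System

When ranges overlap, an index policy can in general only approximate the optimum. The Whittle index policy does so uniformly.

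**Theorem 4.** *For every system of Section 3.1 and every initial state $s$,*
$$V^{\rm Wh}(s)\ge\frac{V(s)}{4e}.$$

The myopic rule, which serves the largest $c_k(\chi_k)$, has no such guarantee. Take $\gamma=1$, no arrivals, and one known class of rate $2$. Add $K-1$ classes whose rate is $K$ with probability $1/K$ and $0$ otherwise, as revealed by one completion. With long queues, the myopic rule earns about $2$. With fast service and long queues, testing the classes in turn earns about $K(1-(1-1/K)^{K-1})\ge K/2$.

The proof of Theorem 4 passes through *closed* systems, which have no arrivals. Let $Z_\alpha(\boldsymbol q,\boldsymbol\chi)$ be the optimal value of the closed system at discount rate $\alpha$. Let $\boldsymbol N(t)$ have independent Poisson components with means $\lambda_kt$.

**Lemma 3.** *For all $t\ge0$, $V^{\rm Wh}(\boldsymbol q,\boldsymbol\chi)\ge e^{-\gamma t}\,\mathbb E Z_\gamma(\boldsymbol q+\boldsymbol N(t),\boldsymbol\chi)$.*

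**Lemma 4.** *$V(\boldsymbol q,\boldsymbol\chi)\le\mathbb EZ_{\gamma/2}(\boldsymbol q+\boldsymbol N(2/\gamma),\boldsymbol\chi)$.*

**Lemma 5.** *If $n_k'\sim\mathrm{Binomial}(n_k,1/2)$ independently, then $Z_{\gamma/2}(\boldsymbol n,\boldsymbol\chi)\le4\,\mathbb EZ_\gamma(\boldsymbol n',\boldsymbol\chi)$.*

## 5. A Numerical Example

The following instance can be solved by hand. It shows that the Whittle index errs in both directions.

Let $\gamma=1$, $\lambda_0=\lambda_1=10$, $\mu_0=\mu_1=18$, $c_1=3$ and $c_2=1$, with $\lambda_2$ and $\mu_2$ arbitrary. The rate of class $0$ is $2$ with probability $\chi$ and $0$ otherwise, and one completion reveals which. Class 1 always has priority, and (7) gives $f_2=c_0$. The remaining choice is between classes $0$ and $2$.

For the stage-$j$ process, $\mathbb Ee^{-\gamma_jB}=z_j^q$. Here $z_j\in(0,1)$ solves $(\mu_0+H_j(z))z=\mu_0$, where $H_j(z)$ is the series $H_j$ evaluated at $z$. Using (4), we find
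$$(\gamma_1,z_1)=(1,\,9/10),\qquad(\gamma_2,z_2)=(2,\,3/4).$$

Consider serving class $0$ until its first completion, and continuing to time $B$ only if the reward is high. Against a charge of $1$, the objective in (5) for this rule is
$$\chi(1-z_j^q)-(1-\chi)\frac{\gamma_j}{\gamma_j+\mu_0}.$$
By monotonicity in $q$, this rule is optimal whenever starting is optimal. The sign of the expression therefore decides the comparison with class 2. The Whittle index corresponds to $j=1$ and the optimal index to $j=2$. They prefer class $0$ when $\chi$ exceeds, respectively,
$$\frac1{1+19(1-0.9^q)}\qquad\text{and}\qquad\frac1{1+10(1-0.75^q)}.$$

**Table 1: Belief above which class 0 is served before class 2**

| $q$ | 1 | 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Whittle | 0.345 | 0.217 | 0.163 | 0.133 | 0.114 | 0.075 | 0.050 |
| Optimal | 0.286 | 0.186 | 0.147 | 0.128 | 0.116 | 0.096 | 0.091 |

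With a long queue, the Whittle index explores too much, because interruptions delay the benefit of learning. This is the effect described in Section 4.3 of Li et al. (2025). With a short queue it explores too little, because interruptions bring in more customers on whom the information can be used.

## 6. Conclusion

The two-class optimality theorem of Li et al. (2025) extends to any number of classes once the index is adjusted for interruptions, provided the ranges of the learning classes do not overlap. With overlap, an optimal index policy need not exist, but the Whittle index policy keeps a constant fraction of the optimal reward.

We have not determined the optimal policy for overlapping ranges or the best constant in Theorem 4. Extending the exact solution to general service times or to customer abandonment is also open.

## References

Ansell, P., K. D. Glazebrook, J. Niño-Mora, M. O'Keeffe. 2003. Whittle's index policy for a multi-class queueing system with convex holding costs. *Math. Methods Oper. Res.* **57** 21–39.

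Banks, J. S., R. K. Sundaram. 1994. Switching costs and the Gittins index. *Econometrica* **62** 687–694.

Bertsimas, D., J. Niño-Mora. 1996. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.* **21** 257–306.

Buyukkoc, C., P. Varaiya, J. Walrand. 1985. The $c\mu$ rule revisited. *Adv. Appl. Probab.* **17** 237–238.

Cox, D. R., W. L. Smith. 1961. *Queues*. Methuen.

Farias, V. F., R. Madan. 2011. The irrevocable multiarmed bandit problem. *Oper. Res.* **59** 383–399.

Gittins, J. C. 1979. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B* **41** 148–177.

Gocmen, C., T. Lykouris, D. Sinha, W. Weng. 2025. Scheduling in queueing systems with uncertain and evolving holding costs. arXiv:2505.21331.

Guha, S., K. Munagala. 2013. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

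Gurushankar, K., Z. Li, M. Harchol-Balter, A. Scheller-Wolf. 2026. LookAhead: The optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960.

Harrison, J. M. 1975. Dynamic scheduling of a multiclass queue: Discount optimality. *Oper. Res.* **23** 270–282.

Klimov, G. P. 1975. Time-sharing service systems. I. *Theory Probab. Appl.* **19** 532–551.

Krishnasamy, S., A. Arapostathis, R. Johari, S. Shakkottai. 2018. On learning the $c\mu$ rule in single and parallel server networks. arXiv:1802.06723.

Lai, T. L., Z. Ying. 1988. Open bandit processes and optimal scheduling of queueing networks. *Adv. Appl. Probab.* **20** 447–472.

Lee, D., M. Vojnovic. 2021. Scheduling jobs with stochastic holding costs. arXiv:2105.13655.

Li, B., X. Peng, O. Q. Wu. 2025. Dynamic scheduling with Bayesian updating of customer characteristics. Working paper, Indiana University.

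Niño-Mora, J. 2026. Markovian restless bandits and index policies: A review. arXiv:2601.13045.

Varaiya, P., J. Walrand, C. Buyukkoc. 1985. Extensions of the multiarmed bandit problem: The discounted case. *IEEE Trans. Automat. Control* **30** 426–439.

Whittle, P. 1981. Arm-acquiring bandits. *Ann. Probab.* **9** 284–292.

Whittle, P. 1988. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* **25A** 287–298.

## Appendix: Proofs

**Proof of Lemma 1.** Let $X=H_{j+1}H_j^{-1}-I$. By (4), for $1\le i<j$,
$$(G_{ij}-G_{i,j+1})H_j^{-1}=\mu_i^{-1}G_{ij}G_{i,j+1}X,\qquad (I-G_{j,j+1})H_j^{-1}=\mu_j^{-1}G_{j,j+1}(I+X). \tag{10}$$
The definition of $H_j$ gives
$$H_{j+1}-H_j=\lambda_j(I-G_{j,j+1})+\sum_{1\le i<j}\lambda_i(G_{ij}-G_{i,j+1}).$$
Multiplying by $H_j^{-1}$ yields $X=P+(P+P')X$, where
$$P=\frac{\lambda_j}{\mu_j}G_{j,j+1},\qquad P'=\sum_{1\le i<j}\frac{\lambda_i}{\mu_i}G_{ij}G_{i,j+1}.$$
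Both series are nonnegative. Taking masses in (4) gives $|G_{i,j+1}|/\mu_i=(1-|G_{i,j+1}|)/\gamma_{j+1}$. Hence
$$|P+P'|\le\sum_{i=1}^j\frac{\lambda_i(1-|G_{i,j+1}|)}{\gamma_{j+1}}=1-\frac{\gamma}{\gamma_{j+1}}<1.$$
Therefore $X=\sum_{m\ge0}(P+P')^mP$ is nonnegative, which proves (i).

For (ii), pass from $\Gamma_j$ to $\Gamma_{j+1}$ one factor at a time. Each step replaces some $G_{ij}$ by $G_{i,j+1}$, or replaces $I$ by $G_{j,j+1}$. Thus $(\Gamma_j-\Gamma_{j+1})H_j^{-1}$ is a sum of terms, each a product of $G$'s and one of the expressions in (10). All these terms are nonnegative. If $n_j\ge1$, the second expression occurs. Its term has a positive constant coefficient, because every $G$ has one. □

**Proof of Lemma 2.** *Step 1: monotonicity and bounds.* Suppose $f_j$ is nondecreasing in $q$, as $f_1$ is. Equation (8) defines a contraction in the supremum norm with weight $1+c_0(\chi)$. Iterating it from zero preserves monotonicity in $q$. So $F_j$ and $Y_j$ are nondecreasing, and $U_j$ is nonincreasing. By Lemma 1(i), $f_{j+1}$ is nondecreasing, which completes the induction.

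The series $H_{j+1}H_j^{-1}$ has mass $\gamma_{j+1}/\gamma_j$. Lemma 1(i) and the monotonicity of $U_j$ therefore give
$$c_j-U_j/\gamma_j\le f_{j+1}\le c_j-U_j/\gamma_{j+1}. \tag{11}$$
Since $F_j\ge0$, we have $U_j\le\gamma_j\max\{c_j-f_j,0\}$. Thus $f_{j+1}\ge\min\{c_j,f_j\}$, and by induction
$$\min\{c_0(\chi),c_{j-1}\}\le f_j\le c_{j-1}\qquad(j\ge2). \tag{12}$$
The upper bound gives $F_j\le c_{j-1}-c_j$. Also $f_{J+1}\ge0=c_{J+1}$, so $U_{J+1}=0$. This proves (i).

*Step 2: signs.* The quantity $Y_j/(\Lambda_j+\mu_0)$ is the supremum in (5) restricted to $\tau>0$. The denominators in Definition 1 lie between $1/(\Lambda_j+\mu_0)$ and $1/\gamma_j$. Hence $\rho_j-c_j$ has the same sign as $Y_j$, zero included. In particular,
$$\rho_j\ge c_j\iff U_j=0,\qquad \rho_j>c_j\iff F_j>0,$$
and $j^*$ exists. The same argument applies with $f_j$ fixed and any constant in place of $c_j$, so $\rho_j$ is nondecreasing in $q$. Stopping at the first transition shows that $\rho_j\ge f_j$.

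*Step 3: comparison with the known rates.* Fix $x$. If $U_j(x)=0$, then (11) gives $f_{j+1}(x)=c_j$, which is the maximum of $f_{j+1}$. Thus $\rho_{j+1}(x)=c_j\ge c_{j+1}$, and $U_{j+1}(x)=0$.

If $U_j(x)>0$, then $f_{j+1}(x)<c_j$. The first sojourn carries a share of the denominator that is bounded away from zero, so $\rho_{j+1}(x)<c_j$.

It follows that $U_i(x)=0$ exactly when $i\ge j^*$, and that
$$\nu\ge c_{j^*},\qquad \nu<c_{j^*-1}\ \text{ if }j^*\ge2. \tag{13}$$
This proves the first equivalence in (ii). For $i<j^*$, both sides of the second equivalence are false. For $i\ge j^*$,
$$\nu-c_i=\sum_{j=j^*}^i(\rho_j-c_j).$$
The terms are nonnegative, and term $j$ is positive exactly when $F_j>0$. Since $F_j=0$ for $j<j^*$, (ii) follows.

*Step 4: part (iii).* Increasing $q$ cannot increase $j^*$. If $j^*$ is unchanged, then $\nu=\rho_{j^*}$ does not decrease. If $j^*$ decreases, then $\nu$ increases by (13). The bound $\nu\ge c_0(\chi)$ follows from $\nu\ge f_{j^*}$, (12) and (13).

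Let $\bar c=\sup c_0$. If $f_j=c_0$ and $c_j\ge\bar c$, then $F_j=0$ and $U_j=\gamma_j(c_j-c_0)$. This does not depend on $q$, so $f_{j+1}=c_0$. If instead $c_j<\bar c$, then $f_{j+1}<\bar c$ by (12). Hence every $f_j$ is at most $\bar c$, and so is $\nu$. □

**Proof of Theorem 1.** Put $W_1=c_1+F_1$. For $j\ge2$, put $\delta_j=c_{j-1}-c_j$ and $W_j=F_j-\delta_j$. The right side of (9) is then
$$\varphi=\sum_{j=1}^{J+1}\Gamma_jH_j^{-1}W_j .$$
We compute its slacks.

*Arrivals.* An arrival of known class $i<j$ multiplies $\Gamma_j$ by $G_{ij}$, and one of class $i\ge j$ leaves it unchanged. So $\Delta_\varnothing$ acts on the $j$th summand as $H_j$, and
$$\Delta_\varnothing\varphi=\sum_{j=1}^{J+1}\Gamma_jW_j. \tag{14}$$
In the empty system, every $\Gamma_j=I$ and every $F_j=0$, so (14) vanishes.

*Serving a known class $k$.* For $j>k$, equation (4) gives $\mu_k(\Gamma_j(\boldsymbol n-\boldsymbol e_k)-\Gamma_j(\boldsymbol n))=H_j\Gamma_j(\boldsymbol n)$. The summands with $j\le k$ do not depend on $n_k$. Therefore
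$$\Delta_k\varphi=\sum_{j=1}^k\Gamma_jW_j-c_k=F_1+\sum_{j=2}^k(\delta_j+\Gamma_jW_j). \tag{15}$$

*Serving class $0$.* On $\{q\ge1\}$, equations (6) and (8) give
$$\mu_0(S-I)F_j=H_jF_j-\gamma_j(f_j-c_j)-U_j.$$
Let $E_j=H_j^{-1}U_j$ for $j\ge1$, and let $E_0=-c_0(\chi)$. By (7), $\gamma_j(f_j-c_j)=H_j(\delta_j-E_{j-1})$ for $j\ge2$. Also $\gamma_1(f_1-c_1)=H_1(-c_1-E_0)$. Hence, for every $j$,
$$H_j^{-1}\mu_0(S-I)W_j=W_j+E_{j-1}-E_j.$$
Since $S$ commutes with the power series on $\{q\ge1\}$ and $E_{J+1}=0$, we obtain
$$\Delta_0\varphi=-c_0-\sum_{j=1}^{J+1}\Gamma_j(E_{j-1}-E_j)=\sum_{j=1}^J(\Gamma_j-\Gamma_{j+1})H_j^{-1}U_j. \tag{16}$$

*Signs of the slacks.* Let $i$ be the first nonempty known class, with $i=J+1$ if there is none. Then $\Gamma_j=I$ for $j\le i$, and $|\Gamma_j|<1$ for $j>i$.

In (16), only terms with $j\ge i$ remain, and they are nonnegative by Lemma 1(ii). If $\nu\ge c_i$, Lemma 2 gives $U_j(q',\chi)=0$ for all $j\ge i$ and $q'\ge q$. Then $\Delta_0\varphi=0$. If $\nu<c_i$, then $i\le J$ and $U_i(q,\chi)>0$. The positive constant coefficient in Lemma 1(ii) then gives $\Delta_0\varphi>0$.

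For a nonempty known class $k\ge i$, equation (15) reads
$$\Delta_k\varphi=\sum_{j=1}^iF_j+\sum_{j=i+1}^k(\delta_j+\Gamma_jW_j).$$
Since $-\delta_j\le W_j\le0$, term $j$ of the second sum is at least $(1-|\Gamma_j|)\delta_j$, and it vanishes if $\delta_j=0$. So $\Delta_k\varphi\ge0$. By Lemma 2(ii), equality holds exactly when $c_k=c_i$ and either $q=0$ or $\nu\le c_i$.

All feasible slacks are therefore nonnegative, and they vanish exactly for the nonempty classes of largest index. The theorem follows from (2). □

**Proof of Theorem 2.** The proof of Theorem 1 uses the rewards only through the updating operator and a nonnegative martingale reward rate. It therefore applies to each system $p$. Let $V^{(p)}$ be the value of that system, viewed as a function of the full state.

Write $\nu_k$ for the index of class $k$ in the original system. By Lemma 2(iii), the index of a learning class lies in its own band. It follows that $\psi_p(\nu_k)$ is the index of class $k$ in system $p$:

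- For known classes and for the learning class of band $p$, this holds by definition.
- For any other learning class, $\nu_k$ and $c_k$ lie in a band on which $\psi_p$ is constant.

Because $\sum_p\psi_p(c)=c$, each slack of $\sum_pV^{(p)}$ is the sum of the corresponding slacks in the $M$ systems. By Theorem 1, the slack of class $k$ is nonnegative. It vanishes exactly when $k$ maximizes $\psi_p(\nu_k)$ among nonempty classes for every $p$. The maps $\psi_p$ are nondecreasing and sum to the identity, so this happens exactly when $k$ maximizes $\nu_k$. Now apply (2). □

**Proof of Theorem 3.** Assume without loss of generality that $\mu_1>\mu_2$. The expected discounted busy time is the same for all policies, so we may take $l=0$ and $h=1$.

*Step 1: the full-information value.* For $\Omega\subseteq\{1,2\}$, let $\xi_\Omega$ be the positive root of $\xi=\gamma+\sum_{k\in\Omega}\lambda_k\xi/(\mu_k+\xi)$. Set
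$$\Pi_\Omega=\prod_{k\in\Omega}\Big(\frac{\mu_k}{\mu_k+\xi_\Omega}\Big)^{q_k},\qquad b_\Omega=\frac1\gamma-\frac{\Pi_\Omega}{\xi_\Omega},\qquad z_k=\frac{\mu_k}{\mu_k+\xi_{\{k\}}}.$$
Substitution shows that $\Delta_\varnothing b_\Omega=1-\Pi_\Omega$. It also shows that $\mu_k(S_k-I)b_\Omega$ equals $-\Pi_\Omega$ for $k\in\Omega$, and $0$ otherwise.

Let $\bar V=\mathbb Eb_\Omega$, where $\Omega$ contains each class $k$ independently with probability $\chi_k$. This function is affine in each $\chi_k$, so belief updates do not change its expectation. Hence
$$\Delta_1\bar V=(1-\chi_1)\chi_2(1-z_2^{q_2}),\qquad\Delta_2\bar V=(1-\chi_2)\chi_1(1-z_1^{q_1}),$$
and the slack in the empty system is zero. Once either belief is $0$ or $1$, some feasible action has zero slack in every subsequent state. By (2), $V=\bar V$ after the first completion.

*Step 2: the first decision.* Let both queues be nonempty and both beliefs lie in $(0,1)$. Define
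$$y_k=(\gamma+\mu_k)(1-z_k^{q_k})\frac{\chi_k}{1-\chi_k},\qquad \kappa=\frac{(1-\chi_1)(1-\chi_2)}{(\gamma+\mu_1)(\gamma+\mu_2)},\qquad C=\frac{\bar V-V}{\kappa}.$$
Then $\Delta_k\bar V=\kappa(\gamma+\mu_k)y_{3-k}$. By (2) and Step 1,
$$C=\min\ \mathbb E\int_0^\infty(\gamma+\mu_{a(t)})\,e^{-\int_0^t(\gamma+\mu_{a(u)})du}\;y_{3-a(t)}(t)\,dt .$$
Here $y_k(t)$ is evaluated at $q_k$ plus the arrivals up to time $t$. The minimum is over rules for choosing $a(t)$ before the first completion.

The weights in this integral have total mass one, and each $y_k$ strictly increases with class $k$ arrivals. Consequently $C$ is nondecreasing in each $\chi_k$, and
$$\min\{y_1,y_2\}<C\le\min_k\frac{y_k}{1-z_k^{q_k}}. \tag{17}$$
The upper bound comes from serving one class until its first completion. Since $C=0$ after a completion, (1) gives $\Delta_2V-\Delta_1V=\kappa d$, where
$$d=(\gamma+\mu_2)(y_1-C)+(\gamma+\mu_1)(C-y_2).$$
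Only class 1 is optimal if $d>0$, and only class 2 is optimal if $d<0$.

*Step 3: a cycle.* Take $q_1=q_2=1$ and beliefs for which $y_1=y_2=1$. By (17), $d=(\mu_1-\mu_2)(C-1)>0$. Now raise $\chi_2$ until $y_2=1+3\varepsilon$. As $C$ does not decrease, $d$ falls by at most $3\varepsilon(\gamma+\mu_1)$. Fix $\varepsilon>0$ small enough that $d$ stays positive, and call the resulting class states $x_1$ and $x_2$.

Let $x_1'$ and $x_2'$ have queue length $Q$, with beliefs chosen so that $y_1=1+2\varepsilon$ and $y_2=1+\varepsilon$. In each of the states $(x_1',x_2)$, $(x_1',x_2')$ and $(x_1,x_2')$, inequality (17) gives
$$\min\{y_1,y_2\}\le C\le\max\{y_1,y_2\}+o(1)\qquad(Q\to\infty).$$
When $C$ lies between $y_1$ and $y_2$, the number $d$ has the sign of $y_1-y_2$, and $|d|\ge(\gamma+\mu_2)\varepsilon$. So for large $Q$, the unique optimal action in each of these three states is the class with the larger $y_k$.

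Optimal index functions $\iota_1,\iota_2$ would therefore satisfy
$$\iota_1(x_1)>\iota_2(x_2)>\iota_1(x_1')>\iota_2(x_2')>\iota_1(x_1),$$
which is impossible. □

In the remaining proofs we allow idling in closed systems. This does not raise $Z_\alpha$, since deleting idle periods only advances nonnegative rewards. For the same reason, $Z_\alpha$ is nondecreasing in the queue lengths.

**Proof of Lemma 3.** We use the Gittins index theorem (Gittins 1979, Varaiya et al. 1985). It concerns independent arms that are frozen when not pulled, each with finite expected total discounted absolute reward. It states that always pulling an arm of largest Gittins index is optimal.

*Step 1: $V^{\rm Wh}\ge Z_\gamma$.* Consider the auxiliary bandit from Lemma 1 of Li et al. (2025). A class receives arrivals only while it is served, and an empty class stays empty and earns nothing. After uniformization, its Gittins indices are a common positive multiple of (3) for nonempty classes, and zero for empty ones.

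Let $\Psi$ be the value of this bandit. It is nondecreasing in each $q_k$, because with an extra customer one can imitate any policy and skip its pulls of empty arms. For every nonempty class $k$,
$$\gamma\Psi\ge c_k+\mu_k(S_k-I)\Psi+\lambda_k(T_k-I)\Psi. \tag{18}$$
By the index theorem, equality holds if $k$ has the largest Whittle index.

Along the Whittle index policy, therefore,
$$\Delta_k\Psi=-\sum_{i\ne k}\lambda_i(T_i-I)\Psi\le0.$$
In the empty system $\Psi=0$, so $\Delta_\varnothing\Psi\le0$ there. Thus $V^{\rm Wh}\ge\Psi$ by (2). Dropping the last term of (18) shows that $\Psi$ has nonnegative slacks in the closed system. Hence $\Psi\ge Z_\gamma$.

*Step 2: serving is no worse than waiting.* For $q_k\ge1$,
$$Z_\gamma\le c_k/\mu_k+S_kZ_\gamma. \tag{19}$$
To see this, suppose the first class $k$ customer is served instantly at time zero. The manager can then imitate an optimal policy and skip that service, and no reward arrives later than before.

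For $0\le u\le t$, let $\varphi_u(\boldsymbol q,\boldsymbol\chi)=\mathbb EZ_\gamma(\boldsymbol q+\boldsymbol N(t-u),\boldsymbol\chi)$. Then $\partial_u\varphi_u+\sum_i\lambda_i(T_i-I)\varphi_u=0$. Averaging (19) gives $c_k+\mu_k(S_k-I)\varphi_u\ge0$ whenever $q_k\ge1$. By Dynkin's formula, every policy satisfies
$$\mathbb E\int_0^tc_{a(u)}\,du+\mathbb EZ_\gamma(s(t))\ge\varphi_0(s).$$
Applying Step 1 from time $t$ onward, we conclude that
$$V^{\rm Wh}(s)\ge e^{-\gamma t}\,\mathbb E\Big[\int_0^tc_{a(u)}\,du+Z_\gamma(s(t))\Big]\ge e^{-\gamma t}\varphi_0(s).\qquad\square$$

**Proof of Lemma 4.** Run a stationary optimal policy, serving each class in order of arrival. Let $t_{k,i}$, $D_{k,i}$ and $R_{k,i}$ be the arrival time, completion time and reward of the $i$th customer of class $k$. Initial customers have $t_{k,i}=0$, and a customer who never completes has $D_{k,i}=\infty$.

Mark each customer independently with probability $e^{-\gamma t_{k,i}/2}$, without showing the marks to the policy. The vector $\boldsymbol n$ of marked counts is distributed as $\boldsymbol q+\boldsymbol N(2/\gamma)$. It is independent of the parameters, rewards and service requirements.

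A manager of the closed system with $\boldsymbol n$ customers can simulate this run. She draws the arrival streams from their conditional law given $\boldsymbol n$. The first $n_k$ services of class $k$ are real. During later services of that class she idles and generates the service times and rewards herself. Each generated reward is drawn from the predictive distribution given all earlier rewards of its class. This preserves the joint law of $\boldsymbol n$, the rewards and the completion times. Hence
$$\mathbb EZ_{\gamma/2}(\boldsymbol n,\boldsymbol\chi)\ge\mathbb E\sum_k\sum_{i\le n_k}R_{k,i}e^{-\gamma D_{k,i}/2}.$$

We evaluate the right side in the original run. Given the parameters, $R_{k,i}$ is independent of $(D_{k,i},n_k)$. It may therefore be replaced by $r_k=\mathbb E[R_k\mid\theta_k]$. Since $D_{k,i}$ is nondecreasing in $i$, the sum over the first $n_k$ customers is at least the sum over the marked ones. Averaging over the marks and using $t_{k,i}\le D_{k,i}$ gives the lower bound
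$$\mathbb E\sum_{k,i}r_k\,e^{-\gamma t_{k,i}/2}e^{-\gamma D_{k,i}/2}\ge\mathbb E\sum_{k,i}r_k\,e^{-\gamma D_{k,i}}=V(\boldsymbol q,\boldsymbol\chi).\qquad\square$$

**Proof of Lemma 5.** Put
$$z_k=\frac{\mu_k}{\mu_k+\gamma},\qquad\zeta_k=\frac{\mu_k}{\mu_k+\gamma/2},\qquad\kappa_k=\frac{1-\zeta_k}{1-z_k}\in[\tfrac12,1].$$
A stationary optimal policy for $Z_{\gamma/2}(\boldsymbol n,\boldsymbol\chi)$ switches class only at completions. Its order of service depends only on the observed rewards. Let $m_j(k,i)$ be the number of class $j$ customers it serves before the $i$th customer of class $k$. Set $\omega_{k,i}=\prod_{j\ne k}\zeta_j^{m_j(k,i)}$, which is nonincreasing in $i$. With $r_k$ as above,
$$Z_{\gamma/2}(\boldsymbol n,\boldsymbol\chi)=\mathbb E\sum_kr_k\sum_{i\le n_k}\zeta_k^i\,\omega_{k,i}. \tag{20}$$

Given $\boldsymbol n'$ customers, use the following policy. Retain each class $k$ independently with probability $\kappa_k$, and follow the same order of service. Really serve the $i$th customer of class $k$ if the class is retained and $i\le n_k'$. Otherwise, draw that reward from the predictive distribution in zero time. The reward sequences keep their law, and they are independent of $\boldsymbol n'$ and of the retention decisions.

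At rate $\gamma$, the first $m$ positions of class $j$ in this order contribute an expected discount factor of at least
$$1-\kappa_j+\kappa_jz_j^m\ge(1-\kappa_j+\kappa_jz_j)^m=\zeta_j^m,$$
by Jensen's inequality. These factors are independent across classes, given the reward sequences. Therefore
$$\mathbb EZ_\gamma(\boldsymbol n',\boldsymbol\chi)\ge\mathbb E\sum_kr_k\sum_{i\le n_k}\kappa_k\,\mathbb P(n_k'\ge i)\,z_k^i\,\omega_{k,i}. \tag{21}$$

Fix $k$ and drop the subscript. For $m\le n$, the variable $\min\{m,n'\}$ stochastically dominates a $\mathrm{Binomial}(m,1/2)$ variable. Let $\eta=(1+z)/2$. Then $2\kappa(1-\eta)=1-\zeta$, and so $\eta\ge\zeta$. It follows that $2\kappa(1-\eta^m)\ge1-\zeta^m$, and
$$\kappa\sum_{i=1}^m\mathbb P(n'\ge i)z^i\ge\kappa\frac\mu\gamma(1-\eta^m)\ge\frac{\mu}{2\gamma}(1-\zeta^m)=\frac14\sum_{i=1}^m\zeta^i .$$
Because $\omega_{k,i}$ is nonnegative and nonincreasing in $i$, summation by parts shows that the right side of (21) is at least one quarter of (20). □

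**Proof of Theorem 4.** Keep each customer of $\boldsymbol q+\boldsymbol N(2/\gamma)$ independently with probability $1/2$. The resulting vector is stochastically dominated by $\boldsymbol q+\boldsymbol N(1/\gamma)$. Lemma 4, Lemma 5 and the monotonicity of $Z_\gamma$ give the first inequality below, and Lemma 3 with $t=1/\gamma$ gives the second:
$$V(\boldsymbol q,\boldsymbol\chi)\le4\,\mathbb EZ_\gamma(\boldsymbol q+\boldsymbol N(1/\gamma),\boldsymbol\chi)\le4e\,V^{\rm Wh}(\boldsymbol q,\boldsymbol\chi).\qquad\square$$
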